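# The Price of Dropping Invertibility when Meta-Learning Representations with Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation shared by linear bandit tasks can be estimated by trace-norm regularization and then passed to a greedy policy. Cella, Lounici and Pontil (2022) obtained regret of order $r\sqrt N$ for this scheme, where $r$ is the rank and $N$ the horizon, and presented it as free of any invertibility assumption on the arm covariance. In this paper we determine what dropping that assumption costs. With two Gaussian arms whose covariance has condition number at most $\kappa$, the worst-case regret of their rank-agnostic policy under its best tuning is of order $\min\{\sqrt{\kappa rN},\,r^{1/4}N^{3/4}\}$. For arbitrary bandit logs, no convex spectral penalty followed by singular value truncation does better, even when tuned with knowledge of the tasks. For i.i.d. or greedy logs and fixed $r\ge2$, the best rate in this class is $\min\{\kappa^{1/4}\sqrt N,\,N^{2/3}\}$, and a smoothed trace norm attains it. Whitening the arms, which leaves the class, restores $\sqrt{rN}$.

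## 1 Introduction

A common way to transfer knowledge between linear tasks is to fit the past tasks jointly, keep the leading left singular vectors of the fitted matrix, and solve the next task in their span. Guarantees in the i.i.d. setting assume a well-conditioned input covariance (Tripuraneni et al., 2021; Boursier et al., 2022). Cella, Lounici and Pontil (2022), henceforth CLP, carried this scheme to contextual bandits. They list the removal of the invertibility assumption among their main contributions.

In this paper we ask how far that improvement can go. The restricted strong convexity condition used by CLP is equivalent to invertibility, and their constants depend on it. This leaves open whether the dependence is real. The downstream policy refits its coefficients, so an estimator with a large shrinkage bias might still span the right subspace.

**Contributions.** The table gives the order of the worst-case regret when the eigenvalues of the covariance have no lower bound.

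| Representation | Greedy or i.i.d. logs | Arbitrary logs |
|---|---|---|
| Range of the trace-norm estimator (CLP), best tuning | $r^{1/4}N^{3/4}$ | $r^{1/4}N^{3/4}$ |
| Best convex spectral penalty and truncation | $N^{2/3}$ (fixed $r\ge 2$) | $r^{1/4}N^{3/4}$ |
| Trace norm after whitening (upper bound) | $\sqrt{rN}$ | $\sqrt{rN}$ |

First, we find the regret of the rank-agnostic policy of CLP for every condition number, up to absolute constants (Theorems 2(a) and 3(a)). Second, we improve it polynomially for greedy or i.i.d. logs, and show that the new exponents are optimal among convex spectral methods (Theorems 2(b) and 4). Third, we construct adaptive logs on which no such method improves on the trace norm (Theorem 3(b)). For this class of methods, passing from i.i.d. data to bandit data therefore changes the exponent of the regret.

**Literature Review.** Fast and slow rates for the trace norm are classical (Negahban and Wainwright, 2011; Bunea et al., 2011), and Theorem 2(a) uses those arguments. Spectral penalties for multi-task learning go back to Argyriou et al. (2007). Our smoothed penalty is a matrix version of the lava estimator of Chernozhukov et al. (2017). Sharp minimax rates for shared subspaces with independent samples appear in Niu et al. (2024) and Cai et al. (2026). T. Zhang et al. (2024) show that anisotropy biases alternating gradient methods, and correct this by whitening. Kim (2026) avoids eigenvalue lower bounds in a robust multi-task regression problem.

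The closest lower bounds are those of Y. Zhang et al. (2017) for separable penalties, Bellec (2018) for convex penalties, and Pathak and Ma (2024) for the Lasso on ill-conditioned designs. They bound the error of the penalized estimate itself. Ours concern its singular subspaces, so they survive truncation and refitting.

We borrow two further ideas. Adaptive sampling can channel the noise of many coordinates into one (Lattimore, 2023; Lin et al., 2023). A coordinate can be decoupled from an estimator by leaving it out (El Karoui et al., 2013).

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. Singular values $\sigma_i(A)$ are in decreasing order. The columns of a $d\times T$ matrix $A$ are $A_t$, the coordinate vectors are $e_i$, and $P_U$ is the orthogonal projection onto $U$. The symbols $c$, $C$ and $O(\cdot)$ involve only absolute constants.

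## 2 Problem Setting

In this section we introduce the tasks and the class of representation estimators.

### 2.1 Two-Armed Gaussian Tasks

**Assumption 1 (Arms and noise).** Each round offers two fresh independent $\mathcal N(0,\Sigma)$ arms in $\mathbb R^d$. Here $0\prec\Sigma\preceq I$ and $\lambda_{\min}(\Sigma)\ge1/\kappa$, with $\kappa\in[1,\infty]$. Playing $x_{t,n}$ in round $n$ of task $t$ yields $y_{t,n}=\langle x_{t,n},w_t\rangle+\eta_{t,n}$, with i.i.d. $\mathcal N(0,1)$ noise.

**Assumption 2 (Tasks).** The matrix $W=[w_1,\dots,w_T]$ has rank at most $r$, and $\|w_t\|\le1$. Every task lasts an even number $N\ge r$ of rounds. For a large absolute constant $C_0$, we have $T\ge C_0d$ and $N\ge C_0(d+\log T)$.

This model satisfies Assumptions 1–3 of CLP with absolute constants. The choice $\kappa=\infty$ imposes no lower bound on the eigenvalues.

A logging policy may use the current arms and all earlier observations. We call the logs *greedy* if each chosen arm maximizes $\langle x,v\rangle$ for a vector $v$ determined by the past, with ties broken uniformly. Taking $v=0$ gives i.i.d. logs.

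We use the whitened variables $z_{t,n}=\Sigma^{-1/2}x_{t,n}$ and $\Theta=\Sigma^{1/2}W$, and set
$$G_t=\frac1N\sum_n z_{t,n}z_{t,n}^\top,\qquad E_t=\frac1N\sum_n\eta_{t,n}z_{t,n},\qquad S_t=\frac1N\sum_n y_{t,n}z_{t,n},\qquad \ell=\sqrt{T/N}.$$
The operator $\mathcal G$ multiplies column $t$ of a matrix by $G_t$, so $S=\mathcal G\Theta+E$. The unwhitened Gram matrix is $\widehat\Sigma_t=\Sigma^{1/2}G_t\Sigma^{1/2}$.

### 2.2 Spectral Representations

**Definition 1.** A *spectral penalty* is a closed proper convex function $\Psi$ on $\mathbb R^{d\times T}$ with $\Psi(JAJ')=\Psi(A)$ for all orthogonal $J,J'$. Let
$$\widehat W\in\operatorname*{argmin}_A\ \frac1{2N}\sum_{t,n}\big(y_{t,n}-\langle x_{t,n},A_t\rangle\big)^2+\Psi(A).\tag{1}$$
For $\tau\ge0$, the representation $U(\Psi,\tau)$ is the span of the left singular vectors of $\widehat W$ whose singular values exceed $\tau$.

The class includes Schatten penalties and constraints, as well as per-task least squares or ridge followed by PCA. CLP use $\Psi=\lambda\|\cdot\|_*$ with $\lambda$ at least a large multiple of $\ell$. Their rank-agnostic estimator has $\tau=0$, and their second estimator truncates at rank $r$.

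Let $\Gamma\in\partial\Psi(\widehat W)$ be the negative gradient of the loss at $\widehat W$. With $X=\Sigma^{1/2}\widehat W$ and $Y=\Sigma^{-1/2}\Gamma$, optimality reads
$$\mathcal GX+Y=S.\tag{2}$$
A matrix and any subgradient of a spectral penalty at that matrix have a common singular value decomposition, with both sequences of singular values decreasing (Lewis, 1995). If $U=U(\Psi,\tau)$ has dimension $k\ge1$, it follows that
$$\widehat W\widehat W^\top\succeq\sigma_k(\widehat W)^2P_U,\qquad \Gamma\Gamma^\top\succeq\sigma_k(\Gamma)^2P_U.\tag{3}$$
It also follows that $\widehat W\Gamma^\top\succeq0$ and $\widehat W^\top\Gamma\succeq0$. In particular $\langle X,Y\rangle\ge0$, and pairing (2) with $X$ gives
$$\|X\|_F\le2\|S\|_F\quad\text{whenever all } G_t\succeq I/2.\tag{4}$$

**Restricted strong convexity.** CLP require a lower bound on $\|\Sigma^{1/2}\Delta\|_F^2/(2\|\Delta\|_F^2)$ over a cone of matrices. That cone contains $uv^\top$ for every $u\in\mathbb R^d$ when $v$ is a leading right singular vector of the task matrix. The best constant is therefore exactly $\lambda_{\min}(\Sigma)/2$. Bunea et al. (2011) make a similar remark for multivariate regression.

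## 3 The Greedy Policy on a Fixed Subspace

Given a subspace $U$, the policy of CLP computes in each round a least-squares estimate over $U$ from the earlier rounds, and plays greedily. We draw the downstream task uniformly from $w_1,\dots,w_T$ and run it with fresh arms and noise. Let $R(U)$ be the expected regret over $N$ rounds, conditionally on the logs.

**Lemma 1.** For greedy logs, multiply each pair $(x_{t,n},y_{t,n})$ by an independent random sign. The result is distributed as i.i.d. logs. The matrices $G_t,E,S$ and all least-squares objectives are unchanged.

*Proof.* Given the past, the whitened chosen arm has density $2\varphi(z)\Phi(\langle z,v\rangle)$ with $\|v\|\in\{0,1\}$. Here $\varphi$ is the standard Gaussian density and $\Phi$ the normal distribution function. Averaging over $z$ and $-z$ gives $\varphi$. The signed noise is again independent and standard normal. ∎

Let $Q_U$ be the orthogonal projection onto $\Sigma^{1/2}U$, and put $b(U)=\|(I-Q_U)\Theta\|_F/\sqrt T$. We call the tasks *balanced at level $\gamma>0$* if $r$ divides $T$ and the columns of $\Theta$ cycle through $\gamma e_1,\dots,\gamma e_r$. In that case we write $B=[e_1,\dots,e_r]$.

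**Theorem 1.** Let $k=\dim U$.

(a) $R(U)\le C\big(\sqrt{kN}+N\,b(U)\big)$.

(b) For tasks balanced at level $\gamma$, we have $R(U)\ge c\gamma N$ whenever
$$k\ge72\gamma^2N\qquad\text{or}\qquad\|Q_UB\|_F^2\le 3r/4.\tag{5}$$

*Proof.* Let $\theta$ be the whitened task, so $\|\theta\|\le1$. A round played with whitened estimate $\hat\theta$ has expected regret
$$\pi^{-1/2}\big(\|\theta\|-\langle\theta,\hat\theta\rangle/\|\hat\theta\|\big),\tag{6}$$
with $0/0=0$. This is at most $2\min\{1,\|\hat\theta-\theta\|\}$. The case $k=0$ is immediate.

By Lemma 1, the estimate after $n\ge k\geq 1$ rounds has the law of least squares on an i.i.d. Gaussian design. Thus $\hat\theta=Q_U\theta+\xi$, where $\xi$ is rotation invariant in $\Sigma^{1/2}U$ and
$$\|\xi\|^2\overset{d}{=}\big(1+\|(I-Q_U)\theta\|^2\big)\,\chi^2_k/\chi^2_{n-k+1},$$
with independent chi-square variables. For $n\ge2k+2$ this gives $\mathbb E\|\xi\|^2\le4k/n$. Summing (6) over rounds and averaging over tasks proves (a).

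For (b), expression (6) is at least $\pi^{-1/2}(\gamma-\|Q_U\theta\|)$. Under the second condition in (5), its average over tasks is at least $\pi^{-1/2}\gamma(1-\sqrt{3/4})$.

Under the first condition, take $n\ge N/2$. The events $\chi_k^2\ge k/4$, $\chi^2_{n-k+1}\le2N$ and $\langle\xi,\theta\rangle\le0$ are independent, and each has probability at least $1/2$. Together they give $\|\xi\|\ge3\gamma$, hence $\|\hat\theta\|\ge2\gamma$, and $\langle\hat\theta,\theta\rangle\le\gamma^2$. Then (6) is at least $\gamma/(2\sqrt\pi)$. ∎

We will use one comparison between the two projections. If $e$ is a unit eigenvector for the smallest eigenvalue of $\Sigma$, then
$$\|Q_Ue\|=\sup_{u\in U}\frac{\sqrt{\lambda_{\min}(\Sigma)}\,|\langle u,e\rangle|}{\|\Sigma^{1/2}u\|}\le\|P_Ue\|.\tag{7}$$

## 4 Learning the Representation

In this section we prove the upper bounds. For $\lambda>0$ and $a\in(0,\infty)$, define the spectral penalties
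$$\Psi_{\lambda,a}(A)=\min_L\Big\{\frac a2\|A-L\|_F^2+\lambda\|L\|_*\Big\},\qquad\Psi_{\lambda,\infty}=\lambda\|\cdot\|_*.$$
The minimizing $L$ soft-thresholds the singular values of $A$ at $\lambda/a$. Hence $U_{\lambda,a}=U(\Psi_{\lambda,a},\lambda/a)$ is the range of the matrix $L$ associated with $\widehat W$. The rank-agnostic representation of CLP is $U_{\lambda,\infty}$.

Let $E^a$ have columns $(I+\widehat\Sigma_t/a)^{-1}\Sigma^{1/2}E_t$. The following lemma is proved in Appendix A.

**Lemma 2.** There is an absolute constant $C_1$ such that, for any logs, with probability at least $1-e^{-d}$,
$$I/4\preceq G_t\preceq3I\ \text{ for all }t,\qquad\|E\|\le C_1\ell.$$
For greedy logs and a fixed finite $a$, the event can be taken to include $\|E^a\|\le C_1\ell\sqrt a$.

Our rates involve the two factors
$$q_1=\min\{\kappa,(N/r)^{1/2}\},\qquad q_2=\min\{\kappa^{1/2},(N/r)^{1/3}\}.$$

**Theorem 2.** Under Assumptions 1 and 2, each of the following holds with probability at least $1-e^{-d}$.

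(a) For any logs and $\lambda=2C_1\ell$, we have $R(U_{\lambda,\infty})\le C\sqrt{q_1rN}$.

(b) For greedy logs, $a=1/q_2$ and $\lambda=2C_1\ell\sqrt a$, we have $R(U_{\lambda,a})\le C\sqrt{q_2rN}$.

(c) For any logs, let $\overline\Sigma=T^{-1}\sum_t\widehat\Sigma_t$. The method in (a), applied to the arms $\frac12\overline\Sigma^{-1/2}x$, has regret at most $C\sqrt{rN}$.

**Result Discussion.** In (b), the quadratic part of the penalty absorbs the noise in directions of large variance. This permits a value of $\lambda$ far below the usual noise level $\ell$. The choice $a=N^{-1/3}$ needs neither $r$ nor $\kappa$, and the same proof gives it regret $C\sqrt r\,N^{2/3}$.

*Proof.* We work on the event of Lemma 2, where $\|E^a\|\le\lambda/2$ in both (a) and (b). We have $\widehat W=L+\Gamma/a$ with $\Gamma\in\lambda\,\partial\|L\|_*$. Put
$$\Delta=W-L,\qquad M=\Gamma-E^a,\qquad H_t=\widehat\Sigma_t^{-1}+I/a.$$
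Equation (2) becomes $\Delta_t=H_tM_t$. Moreover $\|M\|\le3\lambda/2$ and
$$\max\{1/3,1/a\}\,I\preceq H_t\preceq(4\kappa+1/a)I.$$

We first bound $\mathcal E=\sum_tM_t^\top H_tM_t=\langle M,\Delta\rangle$. The subgradient inequality gives
$$\mathcal E\le\lambda(\|W\|_*-\|L\|_*)+\tfrac\lambda2\|\Delta\|_*.$$
By the triangle inequality this is at most $\frac32\lambda\|W\|_*\le\frac32\lambda\sqrt{rT}$. By Mirsky's inequality $\|L\|_*\ge\sum_i|\sigma_i(W)-\sigma_i(\Delta)|$, it is also at most $\frac32\lambda\sqrt r\|\Delta\|_F$. Since $\|\Delta\|_F^2\le(4\kappa+1/a)\mathcal E$, we obtain
$$\mathcal E\le9\min\{\lambda^2r(\kappa+1/a),\ \lambda\sqrt{rT}\}.\tag{8}$$

Let $k$ be the rank of $L$. Then $\Gamma$ has at least $k$ singular values equal to $\lambda$, so
$$k\lambda^2/4\le\|M\|_F^2\le\min\{3,a\}\,\mathcal E.\tag{9}$$

Let $\Pi$ project onto the row space of $W$. The columns of $L\Pi$ lie in $U_{\lambda,a}$, and $W-L\Pi=\Delta\Pi$. Using $\Sigma\preceq4\widehat\Sigma_t$, we get
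$$\sqrt T\,b(U_{\lambda,a})\le\|\Sigma^{1/2}\Delta\Pi\|_F\le\Big(\sum_t\|\Sigma^{1/2}\widehat\Sigma_t^{-1}M_t\|^2\Big)^{1/2}+\frac{\|M\Pi\|_F}a\le2\sqrt{\mathcal E}+\frac{3\lambda\sqrt r}{2a}.\tag{10}$$

In (a), inequality (8) gives $\mathcal E\le C\ell^2rq_1$. In (b) it gives
$$\mathcal E\le C\ell^2r\min\big\{\kappa/q_2,\ \sqrt{N/(rq_2)}\big\}\le C\ell^2rq_2.$$
With $q=q_1$ or $q_2$ respectively, (9) and (10) yield $k\le Cqr$ and $b(U_{\lambda,a})^2\le Cqr/N$. Theorem 1(a) finishes both cases.

In (c), the transformed covariance lies between $I/12$ and $I$, and the whitened variables change only by a rotation. The deterministic argument above applies with $\kappa=12$ and the first term of (8), which does not use $\|w_t\|\le1$. ∎

## 5 Limits of Spectral Representations

The lower bounds below hold on one event, simultaneously over penalties and thresholds. The pair $(\Psi,\tau)$ may therefore be chosen after seeing the logs, $W$ and $\Sigma$.

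In the proofs, $\varepsilon$ is a small absolute constant, and the constants in $O(\cdot)$ do not depend on it. After fixing $\varepsilon$, we choose a small constant $c_\varepsilon$ and a large constant $q_\varepsilon$.

### 5.1 The Exponent 3/4

**Theorem 3.** Let $r\ge1$, $\kappa\in[1,\infty]$, and let $N\ge Cr$ be even. In each case below there is an instance of Assumptions 1 and 2 with $T\le N$ on which, with probability at least $0.9$,
$$R(U(\Psi,\tau))\ge c\sqrt{q_1rN}=c\min\{\sqrt{\kappa rN},\ r^{1/4}N^{3/4}\}$$
for all the indicated pairs $(\Psi,\tau)$.

(a) The logs come from any greedy policy. The pairs are $(\Psi,0)$ for every spectral penalty $\Psi$, and $(\lambda\|\cdot\|_*,\tau)$ for every $\lambda\ge\ell$ and $\tau\ge0$.

(b) The logs come from the adaptive policy defined in the proof. The pairs are arbitrary.

In both instances the tasks have equal norms and $W$ has $r$ equal nonzero singular values.

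**Result Discussion.** Part (a) covers the rank-agnostic estimator of CLP under every tuning, and their rank-$r$ estimator under their tuning. Its instance has $d\asymp q_1r$, so the regret has the order $\sqrt{dN}$ of using no representation at all. The formal bound of CLP is not contradicted, because its constants depend on $\lambda_{\min}(\Sigma)$. The theorem shows that this dependence cannot be removed.

The logs in (b) are not greedy. By Lemma 2 they still satisfy the Gram matrix and noise bounds on which the usual trace-norm analysis rests.

The proof uses (3): a retained direction must be large in both $\widehat W$ and $\Gamma$. A signal of low variance has a small gradient, so retaining it forces the penalty to be weak. A weak penalty in turn retains many noise directions.

*Proof.* Let $q=\lfloor c_\varepsilon q_1\rfloor$. If $q<q_\varepsilon$, then $q_1$ is bounded. Take $d=r$, $\Sigma=I$, $T=\lceil C_0\rceil r$, and tasks balanced at level $\gamma=\sqrt{r/(288N)}$. Every subspace satisfies (5), and the claim follows.

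Now assume $q\ge q_\varepsilon$. Put $p=qr$ and $\gamma=\varepsilon\sqrt{p/N}$, and take
$$\text{(a)}\ \ \Sigma=\operatorname{diag}(I_r/q,\ I_p),\qquad\qquad\text{(b)}\ \ \Sigma=\operatorname{diag}(I_r/q,\ I_p/q,\ I_{qp}).$$
The matrix $B$ holds the coordinate vectors of the first block. Let $D$ hold those of the second block, which we call *decoys*. In (b), let $\mathcal H$ be the span of the third block.

Let $T$ be the least multiple of $p$ with $T\ge C_0d$, and let the tasks be balanced at level $\gamma$. We have $\|w_t\|^2=\varepsilon^2q^2r/N\le1$ and $d\le3c_\varepsilon^2N$, so Assumption 2 holds and $T\le N$. In both cases
$$\operatorname{tr}\Sigma^{-1}\le2d,\qquad\|\Theta\|_F=\varepsilon\ell\sqrt p.\tag{11}$$

In (b), let $u_t$ cycle through the columns of $D$. Task $t$ is logged as follows.

1. Play the first arm for $N/2$ rounds.
2. Let $v_t$ be the unit vector along $\sum_{n\le N/2}y_{t,n}P_{\mathcal H}z_{t,n}$.
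3. In each remaining round, play the arm with the larger value of $\langle z,u_t\rangle\langle z,v_t\rangle$.

We need two lemmas, proved in Appendices B and C. The first says that the per-task least-squares matrix $\mathcal G^{-1}S$ is close to a matrix that is large in all $p$ decoy directions.

**Lemma 3.** With probability at least $0.95$, the following hold. For all $t$, $I/2\preceq G_t\preceq2I$ and $\sum_ny_{t,n}^2\le4N$. Also $\|S\|_F=O(\ell\sqrt d)$, and some matrix $\Xi$ satisfies
$$\|\mathcal G^{-1}S-\Xi\|_F=O(\varepsilon\ell\sqrt d),\qquad\|\Xi\|=O(\ell\sqrt{d/p}),\qquad\sigma_p(D^\top\Xi)\ge c\,\ell\sqrt{d/p},$$
where $c$ does not depend on $\varepsilon$.

**Lemma 4.** With probability at least $0.9$, the event of Lemma 3 holds and every spectral penalty satisfies
$$\|B^\top X\|_F+\|B^\top Y\|_F=O(\varepsilon\ell\sqrt p).$$

Work on this event, and suppose that $U=U(\Psi,\tau)$ violates (5). By (7),
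$$1\le k<72\varepsilon^2p,\qquad\|P_UB\|_F^2>3r/4.$$
We have $B^\top\Gamma=q^{-1/2}B^\top Y$ and $B^\top\widehat W=q^{1/2}B^\top X$. Hence (3) and Lemma 4 give
$$\sigma_k(\Gamma)=O(\varepsilon\ell),\qquad\sigma_k(\widehat W)=O(\varepsilon\ell q).\tag{12}$$
For the trace norm $\sigma_k(\Gamma)=\lambda$, so (12) is already a contradiction when $\lambda\ge\ell$.

For the other pairs, split the common singular value decomposition of $\widehat W$ and $\Gamma$ after $k$ terms. This gives $X=X^{(1)}+X^{(2)}$ and $Y=Y^{(1)}+Y^{(2)}$, where $X^{(1)}$ and $Y^{(1)}$ have rank at most $k$. By (11) and (12),
$$\|Y^{(2)}\|_F\le\sigma_k(\Gamma)\sqrt{\operatorname{tr}\Sigma^{-1}}=O(\varepsilon\ell\sqrt d).$$
In (a) we have $\tau=0$, so $X^{(2)}=0$. In (b), since $qp\le d$,
$$\|D^\top X^{(2)}\|_F\le\sigma_k(\widehat W)\sqrt{p/q}=O(\varepsilon\ell\sqrt d).$$

Rewrite (2) as
$$X+\mathcal G^{-1}Y=\mathcal G^{-1}S,\tag{13}$$
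and pair it with $Y^{(1)}$. The common decomposition gives $\langle X,Y^{(1)}\rangle\ge0$. Therefore
$$\tfrac12\|Y^{(1)}\|_F\le2\|Y^{(2)}\|_F+\|\mathcal G^{-1}S-\Xi\|_F+\sqrt k\,\|\Xi\|=O(\varepsilon\ell\sqrt d).$$
Thus $\|Y\|_F=O(\varepsilon\ell\sqrt d)$, and the decoy rows of (13) give
$$\|D^\top\Xi-D^\top X^{(1)}\|_F=O(\varepsilon\ell\sqrt d).$$
But $D^\top X^{(1)}$ has rank at most $k\le p/2$. By the Eckart–Young theorem, the left side is at least $\sqrt{p/2}\,\sigma_p(D^\top\Xi)\ge c\ell\sqrt{d/2}$. This is a contradiction for small $\varepsilon$.

Hence (5) holds, and Theorem 1(b) gives $R(U)\ge c\varepsilon\sqrt{qrN}$. ∎

### 5.2 The Exponent 2/3

**Theorem 4.** Let $\kappa\in[1,\infty]$ and let $N\ge C$ be even. There is an instance of Assumptions 1 and 2, of rank two and with $T\le N$, with the following property. For any greedy logs, with probability at least $0.9$, every spectral penalty $\Psi$ and every $\tau\ge0$ satisfy
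$$R(U(\Psi,\tau))\ge c\min\{\kappa^{1/4}\sqrt N,\ N^{2/3}\}.$$

**Result Discussion.** This matches Theorem 2(b) for every fixed $r\ge2$. The instance has two signals with the same effect on the rewards, one at each end of the spectrum of $\Sigma$. The decoys sit at the geometric mean of the two variances. A strong penalty ranks the decoys above the first signal, and a weak one ranks them above the second.

*Proof.* Let $q=\lfloor c_\varepsilon\min\{\sqrt\kappa,N^{1/3}\}\rfloor$. The case $q<q_\varepsilon$ is handled as in Theorem 3. Otherwise take
$$\Sigma=\operatorname{diag}(q^{-2},\ 1,\ I_q/q),\qquad T=2q^3,\qquad\gamma=\varepsilon\sqrt{q/N},$$
with $r=2$ and tasks balanced at level $\gamma$. Then $\|w_t\|^2\le\varepsilon^2q^3/N\le1$, and Assumption 2 holds. Let $D$ hold the last $q$ coordinate vectors. By Lemma 1 we may assume that the logs are i.i.d.

*Step 1: the data are nearly diagonal.* The diagonal matrix $\Lambda=(\Theta\Theta^\top+\ell^2I)^{1/2}$ equals $\ell$ on the decoys, and $\|\Lambda\|=O(\varepsilon\ell\sqrt q)$. The columns of $E$ are independent and distributed as $\chi_Ng/N$, with $g$ an independent standard Gaussian vector. Hence
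$$\mathbb E\|EE^\top-\ell^2I\|_F^2+\mathbb E\|\Theta E^\top\|_F^2=O(Td^2/N^2)+T\gamma^2d/N=O(\ell^4/q).$$

Write the polar decomposition $\Theta+E=A\Omega$, with $A\succeq0$ and $\Omega\Omega^\top=I_d$. Pairing the identity $A(A-\Lambda)+(A-\Lambda)\Lambda=A^2-\Lambda^2$ with $A-\Lambda$ gives $\ell\|A-\Lambda\|_F\le\|A^2-\Lambda^2\|_F$. By Markov's inequality and the concentration bound (15) in the appendix, with probability at least $0.9$,
$$\|\Theta+E-\Lambda\Omega\|_F=O(\ell/\sqrt q),\qquad\max_t\|G_t-I\|=O(\sqrt{q/N})=O(1/q).$$
On this event (4) gives $\|X\|_F=O(\ell\sqrt q)$. Since $X+Y=\Theta+E+(\mathcal G-I)(\Theta-X)$, we obtain $\|X+Y-\Lambda\Omega\|_F=O(\ell/\sqrt q)$.

*Step 2: the estimator is nearly diagonal.* Let $X^0$ be the unique minimizer of $\frac12\|Z-\Lambda\Omega\|_F^2+\Psi(\Sigma^{-1/2}Z)$ over $Z$, and let $Y^0=\Lambda\Omega-X^0$. Monotonicity of $\partial\Psi$ gives $\langle X-X^0,Y-Y^0\rangle\ge0$. With Step 1, this yields
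$$\|X-X^0\|_F+\|Y-Y^0\|_F=O(\ell/\sqrt q).\tag{14}$$

The objective is invariant under $Z\mapsto Z(2\Omega^\top\Omega-I)$, so $X^0=K\Omega$ for some matrix $K$. It is also invariant under $K\mapsto JKJ^\top$ for every block-diagonal orthogonal $J$ with blocks of sizes $1,1,q$. Thus $K=\operatorname{diag}(\alpha_1,\alpha_2,\alpha I_q)$. The common singular value decomposition gives $K(\Lambda-K)\succeq0$, so $0\preceq K\preceq\Lambda$.

*Step 3: one signal is lost.* If $k\ge q$, the first condition in (5) holds. If $k=0$, the second holds. Assume $1\le k<q$.

Suppose first that $\alpha\le\ell/2$. By (14),
$$\sigma_k(\Gamma)\ge q^{-1/2}\sigma_q(D^\top Y)\ge\frac{\ell}{4\sqrt q},\qquad\|e_1^\top\Gamma\|=\frac{\|e_1^\top Y\|}q=O\Big(\frac{\varepsilon\ell}{\sqrt q}\Big).$$
Then (3) and (7) give $\|Q_Ue_1\|=O(\varepsilon)$, so $\|Q_UB\|_F^2\le1+O(\varepsilon^2)$.

Suppose instead that $\alpha>\ell/2$. The smallest eigenvalue $\mu$ of $\widehat W\widehat W^\top$ satisfies $\mu\le\|e_2^\top X\|^2=O(\varepsilon^2\ell^2q)$. As $k<d$, it has an eigenvector $\phi$ orthogonal to $U$. The unit vector $m$ along $\Sigma^{-1/2}\phi$ is orthogonal to $\Sigma^{1/2}U$ and satisfies
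$$XX^\top m=\mu\Sigma m.$$
By (14), $\|XX^\top-K^2\|=O(\varepsilon\ell^2)$. The decoy rows of the last display therefore give
$$(\alpha^2-\mu/q)\,\|D^\top m\|=O(\varepsilon\ell^2).$$
Hence $\|D^\top m\|=O(\varepsilon)$, and $\|Q_UB\|_F^2\le2-\|B^\top m\|^2\le1+O(\varepsilon^2)$.

In both cases (5) holds, so $R(U)\ge c\varepsilon\sqrt{qN}$. ∎

## 6 Conclusions

Without an eigenvalue lower bound, the worst-case regret of the rank-agnostic policy of CLP is of order $r^{1/4}N^{3/4}$. Among convex spectral methods, the exponent of $N$ can be lowered to exactly $2/3$ for greedy or i.i.d. logs, and it cannot be lowered for arbitrary bandit logs.

These are limits of a class of estimators. They are not information-theoretic, since whitening removes the loss. Our upper bounds are proved for two Gaussian arms, and we have not determined the optimal dependence on $r$ in Theorem 4. It also remains open whether greedy logs with three or more arms, for which Lemma 1 fails, can force the exponent $3/4$ on the whole class.

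## References

- A. Argyriou, C. Micchelli, M. Pontil and Y. Ying. A spectral regularization framework for multi-task structure learning. *NeurIPS*, 2007.
- P. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv preprint, 2018.
- E. Boursier, M. Konobeev and N. Flammarion. Trace norm regularization for multi-task learning with scarce data. *COLT*, 2022.
- F. Bunea, Y. She and M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Annals of Statistics*, 2011.
- T. Cai, A. Chakraborty and S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
- L. Cella, K. Lounici and M. Pontil. Meta-learning representations with contextual linear bandits. arXiv preprint, 2022.
- V. Chernozhukov, C. Hansen and Y. Liao. A lava attack on the recovery of sums of dense and sparse signals. *Annals of Statistics*, 2017.
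- N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.
- S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: adaptivity, robustness, and safety. arXiv:2605.17126, 2026.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- A. Lewis. The convex analysis of unitarily invariant matrix functions. *Journal of Convex Analysis*, 1995.
- L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. *NeurIPS*, 2023.
- S. Negahban and M. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Annals of Statistics*, 2011.
- X. Niu, L. Su, J. Xu and P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919, 2024.
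- R. Pathak and C. Ma. On the design-dependent suboptimality of the Lasso. arXiv preprint, 2024.
- N. Tripuraneni, C. Jin and M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- T. Zhang, L. Toso, J. Anderson and N. Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. *ICLR*, 2024.
- Y. Zhang, M. Wainwright and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 2017.

## Appendix

The appendix contains the three probabilistic arguments.

- Appendix A controls the Gram matrices and the noise for arbitrary logs.
- Appendix B describes per-task least squares on the instances of Theorem 3.
- Appendix C bounds the signal rows uniformly over penalties.

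We use the following bound throughout (Vershynin, 2012, Theorem 5.39 and Remark 5.40). If $z_1,\dots,z_n\in\mathbb R^d$ are i.i.d. with sub-Gaussian norm $O(1)$, and $d+s\le n$, then with probability at least $1-2e^{-s}$,
$$\Big\|\frac1n\sum_iz_iz_i^\top-\mathbb Ez_1z_1^\top\Big\|\le C\sqrt{\frac{d+s}n}.\tag{15}$$

### A Proof of Lemma 2

For large $C_0$ and $C_1$, each of the four bounds below fails with probability at most $e^{-3d}$.

Applying (15) to all $2N$ arms offered in each task gives $G_t\preceq3I$ for all $t$.

For a unit vector $u$, the quantity $u^\top G_tu$ dominates an average of $N$ independent copies of $\min\{g_1^2,g_2^2\}$, with $g_1,g_2$ independent standard normals. Their mean is $1-2/\pi>1/3$. By Bernstein's inequality, the average exceeds $1/3$ except with probability $e^{-cN}$. A union bound over the tasks and a $1/100$-net of the sphere gives $G_t\succeq(1/3-6/100)I\succeq I/4$.

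For unit vectors $u\in\mathbb R^d$ and $v\in\mathbb R^T$, the sum $u^\top Ev$ is a martingale with conditionally Gaussian increments. Its total conditional variance is $N^{-1}\sum_tv_t^2u^\top G_tu$. The exponential supermartingale gives
$$\mathbb P\big(u^\top Ev>s\ \text{ and all } G_t\preceq3I\big)\le e^{-Ns^2/6}.$$
A union bound over $1/4$-nets of the two spheres yields $\|E\|\le C\sqrt{(d+T)/N}\le C_1\ell$.

For greedy logs, Lemma 1 lets us condition on all the Gram matrices. The columns of $E^a$ are then independent centered Gaussian vectors with covariances
$$N^{-1}\widehat\Sigma_t(I+\widehat\Sigma_t/a)^{-2}\preceq\frac a{4N}I.$$
The same net argument gives $\|E^a\|\le C_1\ell\sqrt a$. ∎

### B Proof of Lemma 3

Each event below has probability as close to one as needed, because $q_\varepsilon$ is large and $c_\varepsilon$ is small. In case (a) we take i.i.d. logs, by Lemma 1.

In both cases the choice of arm ignores its $B$-coordinates. Each reward is therefore $\mathcal N(0,1+\gamma^2)$, independent of the past and of the other coordinates of the current arms. In particular $\sum_ny_{t,n}^2\le4N$ for all $t$. Lemma 2 and (11) give
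$$\|E\|=O(\ell),\qquad\|S-E\|_F=O(\varepsilon\ell\sqrt d),\qquad\|S\|_F=O(\ell\sqrt d).$$

*Case (a).* By (15), $\|G_t-I\|\le\varepsilon$ for all $t$. So $\Xi=E$ has the first two properties. The columns of $E$ are independent copies of $\chi_Ng/N$. All the chi variables exceed $\sqrt{N/2}$, and the $p\times T$ Gaussian factor has smallest singular value at least $\sqrt{T/2}$ by (15). Hence $\sigma_p(D^\top E)\ge\ell/2$, which suffices because $d\le2p$.

*Case (b).* Fix a task, drop its index from $u_t$ and $v_t$, and condition on the first half of its rounds. The later chosen arms are i.i.d. with density at most twice the Gaussian density.

We compute their second moments. The difference between the scores of the two arms has characteristic function $(1+s^2)^{-1}$, so it is standard Laplace and its mean absolute value is $1$. The larger score therefore has mean $1/2$. Reflecting both arms in $u$, or in $v$, swaps the choice, so the second moments along $u$ and $v$ remain $1$. The other coordinates are independent of the choice. Applying (15) to each half gives
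$$\|G_t-\overline G_t\|\le\varepsilon,\qquad\overline G_t=I+\tfrac14(uv^\top+vu^\top).$$
Thus $I/2\preceq G_t\preceq2I$. Replacing $G_t$ by $\overline G_t$ changes $\mathcal G^{-1}S$ by $O(\varepsilon\ell\sqrt d)$ in Frobenius norm. Direct inversion gives
$$\overline G_t^{-1}S_t=S_t+\frac{\langle v,S_t\rangle}{15}(v-4u)+\frac{\langle u,S_t\rangle}{15}(u-4v).$$

The first half of the rounds contributes $\sqrt{1+\gamma^2}\,\chi_{N/2}\,\chi_{qp}/N$ to $\langle v,S_t\rangle$, with independent chi variables. In $L^2$, this is within $O(N^{-1/2})$ of
$$\beta=\sqrt{(1+\gamma^2)qp/(2N)}.$$
The contribution of the second half, and the whole of $\langle u,S_t\rangle$, are martingale sums of variance $O(1/N)$.

Now set
$$\Xi=E+\frac\beta{15}\big([v_1,\dots,v_T]-4[u_1,\dots,u_T]\big).$$
By Markov's inequality, the $L^2$ errors above contribute $O(\ell)$ in Frobenius norm. Hence $\|\mathcal G^{-1}S-\Xi\|_F=O(\varepsilon\ell\sqrt d)$.

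The $v_t$ are independent and uniform on the unit sphere of $\mathcal H$, so (15) gives $\|[v_1,\dots,v_T]\|=O(\sqrt{T/(qp)})$. The matrix $[u_1,\dots,u_T]$ has $p$ singular values equal to $\sqrt{T/p}$. Finally, $D^\top v_t=0$ and $\beta\sqrt{T/p}\asymp\ell\sqrt{d/p}\ge\ell\sqrt q$, which dominates $\|E\|$. The bounds on $\|\Xi\|$ and $\sigma_p(D^\top\Xi)$ follow. ∎

### C Proof of Lemma 4

We reduce all penalties to a finite family, and then compare with the estimator that leaves out the signal coordinates.

*A finite family.* For $\omega_1\ge\dots\ge\omega_d\ge0$, the function $\Psi_\omega(A)=\sum_i\omega_i\sigma_i(A)$ is a spectral penalty. Whatever $\Psi$ is, von Neumann's trace inequality and the common singular value decomposition show that
$$\Gamma\in\partial\Psi_\omega(\widehat W)\qquad\text{for }\omega=\sigma(\Gamma).$$
On the event of Lemma 3, (2) and (4) give $\|\omega\|\le\|Y\|_F\le C\ell\sqrt d$. Take a deterministic net of all such ordered vectors, with mesh $\ell\sqrt{r/q}$. As $d\le3q^2r$, it can be chosen with at most $q^{2d}$ elements.

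*Leaving out the signal.* For $\omega'$ in the net, let $W'$ solve (1) with penalty $\Psi_{\omega'}$ under the constraint $B^\top W'=0$. Let $\Gamma'$ be the negative gradient of the loss at $W'$, with its $B$-rows set to zero. Zeroing rows does not increase $\Psi_{\omega'}$, so $\Gamma'\in\partial\Psi_{\omega'}(W')$ on the whole space.

Put $X'=\Sigma^{1/2}W'$ and $Y'=\Sigma^{-1/2}\Gamma'$. Then
$$\mathcal GX'+Y'=S-BF,\qquad F_t=\frac1N\sum_n\rho_{t,n}B^\top z_{t,n},\qquad\rho_{t,n}=y_{t,n}-\langle z_{t,n},X'_t\rangle.\tag{16}$$
Since $W'^\top\Gamma'\succeq0$, the fitted values and residuals of each task have nonnegative inner product. Hence $\sum_n\rho_{t,n}^2\le\sum_ny_{t,n}^2$.

Condition on all rewards and on all arm coordinates outside $B$, and suppose $\sum_ny_{t,n}^2\le4N$ for all $t$. This fixes the choices of the logging policy, $X'$ and the residuals. The vectors $B^\top z_{t,n}$ are then independent and Gaussian, with means $y_{t,n}B^\top\Theta_t/(1+\gamma^2)$ and covariances at most $I$.

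So $F$ is Gaussian in dimension $rT$, with mean of norm at most $4\gamma\sqrt T$ and covariance at most $4I/N$. Gaussian concentration and a union bound show that, except with probability $q^{-d}$, every point of the net has
$$\|F\|_F\le4\gamma\sqrt T+\frac2{\sqrt N}\big(\sqrt{rT}+\sqrt{6d\log q}\big)=O(\varepsilon\ell\sqrt p).$$
The last step uses $d\le T$ and $q\ge q_\varepsilon$.

*Comparison.* Given $\Psi$, let $\omega'$ be the net point nearest to $\omega=\sigma(\Gamma)$. Adding the two subgradient inequalities and using $\Sigma\succeq I/q$ gives
$$\langle Y-Y',X-X'\rangle\ge\langle\omega-\omega',\sigma(\widehat W)-\sigma(W')\rangle\ge-\ell\sqrt{r/q}\,\|\widehat W-W'\|_F\ge-\ell\sqrt r\,\|X-X'\|_F.$$
Subtracting (16) from (2) gives $\mathcal G(X-X')+(Y-Y')=BF$. Pairing this with $X-X'$ yields
$$\|X-X'\|_F\le2(\|F\|_F+\ell\sqrt r),$$
and then $\|Y-Y'\|_F\le\|F\|_F+2\|X-X'\|_F$. Both are $O(\varepsilon\ell\sqrt p)$. Since $B^\top X'=B^\top Y'=0$, the lemma follows. ∎
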